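# How Long Noise-Driven Recurrent Networks with Tied Weights Remember an Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory assigns a signal propagation time scale to a randomly initialized recurrent network. The usual calculation resamples the weights at every step and follows one correlation, so it does not say how much information the real network retains. We determine this for networks with tied Gaussian weights, a centered candidate pre-activation and white noise in all pre-activations. At width $N$ and time $\tau\log N$, the state holds $N^{1-\tau/\xi+o(1)}$ nats about the first input if $\tau<\xi$, and at most $N^{o(1)}$ nats afterwards, for an explicit $\xi$. Two inputs at squared distance $N^a$, $0<a<1$, are separated by a linear readout until time $a\xi\log N$, to leading order. After that no readout separates them, even one that knows all the weights. For the tanh RNN this holds at every gain, including the chaotic phase. For GRUs and LSTMs it holds under stability and moment conditions on the single-unit mean field process, which we verify for small gains and a weakly fluctuating forget gate. In gated networks, $\xi$ is not given by the untied formula.

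## 1 Introduction

Initialization schemes for recurrent networks are often designed by asking how far a signal travels through the untrained network. Gilboa et al. (2019) carried out this program for LSTMs and GRUs. They computed the time scale on which the correlation between two hidden states relaxes. They then tested it on a padded task, in which one informative input is followed by noise, and found that training fails at a small multiple of that scale.

Two questions separate this calculation from a statement about recurrent networks. The first, which they raise, is the effect of tying the weights across time. The second is whether a decaying correlation means that information is lost. The state could encode the input in a form that depends on the weights and is invisible to correlations. In the chaotic phase, where nearby trajectories separate, contraction arguments cannot exclude this.

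In this work we answer both questions for noise-driven networks with centered Gaussian initialization. Let $a_j$ be the mean response of a unit to its candidate pre-activation $j$ steps earlier, and let $\sigma_r$ be the candidate's recurrent gain. Under the assumptions of Section 4.1, information decays on the time scale
$$\xi=\frac1{2\log(1/\rho)},\qquad\text{where}\qquad \sigma_r\sum_{j\ge1}a_j\rho^{-j}=1. \tag{1}$$
An explicit linear readout achieves this rate, and no function of the state and weights improves on it.

For the tanh RNN the assumptions always hold. For gated cells they concern one mean field unit and do not involve the width. We verify them on an open set of hyperparameters.

## 2 Background and related work

### 2.1 Mean field analysis of recurrent networks

Depth scales were related to trainability by Schoenholz et al. (2016), and were extended to untied gated cells by Chen et al. (2018) and Gilboa et al. (2019). Yang (2019) established infinite width limits with tied weights for a fixed number of steps. Can et al. (2020) and Krishnamurthy et al. (2022) analyze tied gated networks by methods from physics, and Fioratti et al. (2026) give a fixed point criterion for their critical gain. Seleznova (2026) computes finite width signal energies in linear recurrences. These works do not bound the performance of arbitrary readouts.

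### 2.2 Memory and information

For linear networks the state is Gaussian, and optimal memory is a matrix calculation (Ganguli et al., 2008). For nonlinear networks, Toyoizumi and Abbott (2011) and Schuecker et al. (2018) derived mean field memory curves of linear readouts. The mean response already sets the decay rate in those calculations, which are the closest precursors of (1).

Information in nonlinear networks with independent layers is studied by Reeves (2017a) and Gabrié et al. (2018). Avelin and Karlsson (2022) and Avelin (2026) study cutoff for iterated independent random layers. We know of no earlier result that gives the exact rate over all readouts of a nonlinear network with tied random weights.

### 2.3 Methods

We use Gaussian conditioning as in Bolthausen (2014). The converse uses the cavity method with a little side information to suppress posterior correlations, an idea taken from Montanari (2008), Coja-Oghlan et al. (2018) and Lelarge and Miolane (2019). Lemma 10 is a conditional central limit theorem in the spirit of Reeves (2017b).

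Such arguments normally determine posterior overlaps up to an additive $o(1)$. The overlaps here are polynomially small in $N$, so we need cavity equations with small *relative* error.

## 3 Notation

The logistic function is $\sigma(\cdot)$, the Hadamard product is $\circ$, and $|\cdot|$ is the Euclidean norm of a vector or array. Constants $C,c_0>0$ do not depend on $N$. We write $\Lambda$ for a bound of the form $(\log N)^C$, which may change between occurrences. An event is *negligible* if its probability is $O(N^{-A})$ for every $A$.

We use three standard Gaussian inequalities.

* **Log-Sobolev.** If $\mu=\mathcal N(v,I)$, then $\mathrm{KL}(\mu'\|\mu)\le\frac12\int|\nabla\log(d\mu'/d\mu)|^2d\mu'$.
* **Transport.** If $\mu$ is Gaussian with covariance at most $CI$ and $F$ is an $L$-Lipschitz vector function, then $|\mu'(F)-\mu(F)|^2\le2CL^2\,\mathrm{KL}(\mu'\|\mu)$.
* **Gebelein.** If $u,y$ are jointly Gaussian with squared canonical correlations at most $\varrho$, and $\mathbb E\phi(u)=0$, then $\|\mathbb E[\phi|y]\|_2^2\le\varrho\|\phi\|_2^2$.

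## 4 Mean field analysis of information propagation

### 4.1 Model description and assumptions

The state is $s^t=(c^t,h^t)\in\mathbb R^N\times\mathbb R^N$, with $s^0=0$. For $k$ in a set $K$ containing the candidate index $r$,
$$u_k^t=W_kx_k^t+\mu_k+\eta_k\zeta_k^t+\mathbf 1_{\{t=1,\,k=r\}}Z,\qquad c^t=f^t\circ c^{t-1}+\iota^t\circ\tanh(u_r^t). \tag{2}$$

| | $K$ | $f^t$ | $\iota^t$ | $h^t$ |
|---|---|---|---|---|
| tanh RNN | $r$ | $0$ | $1$ | $c^t$ |
| GRU | $f,q,r$ | $\sigma(u_f^t)$ | $1-f^t$ | $c^t$ |
| peephole LSTM | $f,i,r$ | $\sigma(u_f^t)$ | $\sigma(u_i^t)$ | $c^t$ |
| LSTM | $f,i,o,r$ | $\sigma(u_f^t)$ | $\sigma(u_i^t)$ | $\sigma(u_o^t)\circ\tanh c^t$ |

Here $x_k^t=h^{t-1}$, except that $x_r^t=\sigma(u_q^t)\circ h^{t-1}$ in the GRU.

The weights are $W_k=\sigma_kG_k/\sqrt N$, with independent standard Gaussian matrices $G_k$. **The same matrices are used at every step.** The biases are constants, with $\mu_r=0$. We assume $\sigma_r>0$ and all $\eta_k>0$.

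The informative input $z\in\mathbb R^N$ has $|z|^2=N$. It enters through $Z=Uz$, where $U$ has independent $\mathcal N(0,\nu^2/N)$ entries and $\nu>0$. The padding vectors $\zeta_k^t$ are independent standard Gaussians, unknown to the readout. This is the law that mean field theory assigns to projected noise inputs.

We order the indices $\alpha=(t,k)$ by time, with $r$ last in each step, and write $t_\alpha,\sigma_\alpha,\eta_\alpha$ accordingly. For each unit, $x_\beta$ is a fixed function of that unit's own pre-activations $u_\alpha$, $\alpha<\beta$. Its partial derivatives are denoted $\partial_\alpha x_\beta$.

The *mean field law* $\pi$ describes one unit. The processes $u_k$ are independent Gaussians with means $\mu_k$ and covariances solving $\Gamma=\Psi(\Gamma)$, where
$$\Psi(\Gamma)_k(t,s)=\sigma_k^2\,\mathbb E_\Gamma[x_k^tx_k^s]+\eta_k^2\delta_{ts}+\nu^2\mathbf 1_{\{t=s=1,\,k=r\}}.$$
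This recursion is causal, so it has a unique solution. We include in $\pi$ the scalar $Z$, related to $u^1$ by (2). The assumptions are as follows.

* **(A1)** Each $\Gamma_k$ is a bounded operator on $\ell^2$, and $\Gamma_k(t+j,t)$ converges as $t\to\infty$ for every $j$.
* **(A2)** On entries with times at most $T$, the operator $(I-\nabla\Psi(\Gamma))^{-1}$ has $\ell^\infty$ norm at most $CT^C$.
* **(A3)** For some $p>2$ and $\gamma\in(0,1)$, we have $\|f^{s+1}\cdots f^t\|_{L^p(\pi)}\le C\gamma^{t-s}$.

These conditions say that the statistics of *one* trajectory settle down stably. They allow chaos. Under them the limits
$$a_j=\lim_{t\to\infty}\mathbb E_\pi\big[\partial x_r^{t+j}/\partial u_r^t\big]\ge0$$
exist, and $\rho=\inf\{\lambda>0:\sigma_r\sum_ja_j\lambda^{-j}\le1\}$ lies in $(0,1)$ (Appendix A.1). The last assumption is that the recurrent loop outlasts the forget path of a single unit:

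* **(A4)** $\gamma<\rho$.

Then $\rho$ solves the equation in (1), and we define $\xi$ by (1).

### 4.2 The memory time scale

**Theorem 1.** *Assume (A1)–(A4). Fix $\tau>0$, put $T=\lfloor\tau\log N\rfloor$, and let $N\to\infty$.*

*(i) If $\tau<\xi$, then $I(Z;s^T\mid W)=N^{1-\tau/\xi+o(1)}$. If $\tau\ge\xi$, then $I(Z;s^T\mid W)\le N^{o(1)}$.*

*(ii) Let $z,z'$ be deterministic inputs with $|z-z'|^2=N^a$, where $0<a<1$. If $\tau<a\xi$, the sign of*
$$h^T\cdot\sum_{j=0}^T(W_r/\sigma_r)^j\,U(z-z')$$
*identifies which input was presented, with probability tending to one. If $\tau>a\xi$, then*
$$\mathbb E_{W,U}\,d_{\rm TV}\big(\mathrm{Law}(s^T\mid W,U,z),\ \mathrm{Law}(s^T\mid W,U,z')\big)\to0.$$

The theorem is deduced in Appendix A.3 from the next two propositions, which use the same assumptions.

### 4.3 Forward propagation: the linear readout

**Proposition 2.** *There is a deterministic $P_T\ge N^{-o(1)}\rho^T$ with the following property. For fixed $w$ with $|w|^2=N$, put $v=Uw/\nu$. Outside a negligible event,*
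$$\frac1N\,h^T\cdot\sum_{j=0}^T(W_r/\sigma_r)^jv=\frac{\nu\,w\cdot z}{N}\,P_T+O(\Lambda/\sqrt N).$$

A signal can cross $W_r$ a given number of times along many schedules, waiting in the cells between crossings. With tied weights all these schedules end in the same direction, so their amplitudes add. This is why (1) contains $a_j$ and not $a_j^2$.

### 4.4 Backward propagation: the optimal readout

Let
$$M(T)=\mathbb E\,\big|\mathbb E[\zeta_r^1\mid s^T,W,Z]\big|^2.$$
The score of $s^T$ with respect to $Z$ is $\mathbb E[\zeta_r^1\mid s^T,W,Z]/\eta_r$. Hence $M(T)/\eta_r^2$ is the mean trace of the Fisher information.

**Proposition 3.** *If $\tau<\xi$, then $M(T)\le N^{1+o(1)}\rho^{2T}$.*

The proof is in Appendix B. The posterior mean of the noise obeys a backpropagation equation in which the Jacobian is averaged over the posterior. The final state has limited information capacity, so at most times it reveals little about any one unit. At those times the unit's derivatives can be replaced by their prior means, which gives the rate $\rho$ even when the Jacobian itself expands.

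## 5 Examples

**Proposition 4.** *(i) The tanh RNN satisfies (A1)–(A4) for all $\sigma_r,\eta_r,\nu>0$.*

*(ii) For the GRU, peephole LSTM or LSTM, fix the biases, $\nu$, and $\eta_k$ for $k\ne f$. There is $\sigma_0>0$ such that (A1)–(A4) hold whenever $\sigma_k\le\sigma_0\eta_k$ for all $k$, and $\eta_f$ is small enough in terms of $\sigma_r$.*

**The tanh RNN.** Here $\rho=\sigma_r\mathbb E\tanh'(u^*)$, with $u^*$ at the stationary variance. So $\rho^2$ equals the untied correlation slope for independent padding. It stays below one at every gain and tends to $2/\pi$ as $\sigma_r\to\infty$. The mean squared singular value of the Jacobian, $\sigma_r^2\mathbb E\tanh'(u^*)^2$, crosses one as the gain grows, but $\xi$ remains finite there.

**The GRU.** Suppose that $\sigma_f=\sigma_q=0$, and put $\bar f=\mathbb Ef$. Then $a_j=a_1\bar f^{\,j-1}$, and
$$\rho^2=(\bar f+\sigma_ra_1)^2.$$
For independent padding, the formula of Gilboa et al. (2019) gives $\chi=\bar f^2+\sigma_r^2a_1^2$, with $a_1$ evaluated at the untied variance. The two variances differ by $O(\sigma_r^2)$. In the range of Proposition 4(ii), recurrence therefore lengthens memory at first order in the gain, while the untied formula predicts a second order effect.

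## 6 Discussion

Theorem 1 gives a mean field time scale an exact meaning in networks with tied weights. Training only the readout cannot extend the horizon in part (ii), whatever the readout's form or the number of samples.

Several questions remain open.

* For $a=1$ we do not prove that the total variation distance vanishes, since our bound leaves $N^{o(1)}$ nats.
* We have not verified the assumptions for gated cells at their standard initializations. Without (A4), the proof gives the upper bounds with $\max(\rho,\gamma)$ in place of $\rho$.
* Random biases, a nonzero candidate bias and trained recurrent weights are not covered.

# Appendices

## A Details of results

### A.1 Single-unit estimates

Unrolling the cell gives $c^t=\sum_{s\le t}\iota^s\tanh(u_r^s)f^{s+1}\cdots f^t$. This has four consequences.

**(E1)** Up to time $T+1$, each $x_\beta$ and its derivatives of any fixed order are bounded by $\Lambda$.

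**(E2)** The derivatives $\partial_\alpha x_\beta$ and $\partial_\alpha c^t$ are bounded by $C(1+|c^{t_\alpha-1}|)$ times the product of the intervening forget gates. Since $f\le1$, (A3) implies that these derivatives and $c^t$ have uniformly bounded moments of every order. For $q<p$, Hölder's inequality gives
$$\|\partial_\alpha x_\beta\|_q\le C\gamma^{t_\beta-t_\alpha},\qquad\|\partial_\alpha c^t\|_q\le C\gamma^{t-t_\alpha}.$$

**(E3)** Each $x_\beta$ is odd under $u_r\mapsto-u_r$ and nondecreasing in each $u_r^t$. In particular, $\mathbb E_\pi\partial_{(t,k)}x_\beta=0$ for $k\ne r$.

**(E4)** Let $F_t$ be $x_k^t$, or $\partial_{(t,k)}x_{k'}^{t+j}$ with $j$ fixed. Restarting the cell from zero at time $t-L$ changes $F_t$ by an amount that tends to zero in $L^2(\pi)$ as $L\to\infty$, uniformly in $t$. The vector of these approximations, indexed by $t$, is a $C_L$-Lipschitz function of $u$.

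The limits $a_j$ exist by (E4) and (A1). Let $A_{ts}=\mathbb E_\pi[\partial x_r^t/\partial u_r^s]$. By (A1), there is $\theta<1$ with
$$\Gamma_k-\tfrac12\eta_k^2I\preceq\theta\,\Gamma_k\quad\text{for all }k. \tag{3}$$
Projection onto linear functions of $u_r$ gives $A\Gamma_rA^\top\preceq\mathbb E_\pi x_rx_r^\top$. Hence $\sigma_r^2A\Gamma_rA^\top\preceq\theta\Gamma_r$, and
$$\|(\sigma_rA)^j\|_{\rm op}\le C\theta^{j/2}. \tag{4}$$
Testing (4) on long constant vectors gives $\sigma_r\sum_ja_j\le\sqrt\theta$. As $a_j\le C\gamma^j$ and $a_1>0$, we get $0<\rho<1$.

### A.2 Concentration and the linear readout

**Lemma 5.** *Outside a negligible event, $x_\alpha\cdot x_\beta/N=\mathbb E_\pi[x_\alpha x_\beta]+O(\Lambda/\sqrt N)$ for all indices up to time $T+1$.*

*Proof.* Reveal each $G_k$ only on the vectors to which it is applied, orthonormalizing these in order. The image of each new direction is a fresh standard Gaussian vector. The path of unit $i$ is therefore $\mu+\mathsf L\mathsf g_i$. Here the $\mathsf g_i$ are independent standard Gaussians of dimension $O(T)$, and $\mathsf L$ is one random matrix with entries at most $\Lambda$. The matrix $\hat\Gamma=\mathsf L\mathsf L^\top$ is given by the formula for $\Psi$, with empirical inner products in place of expectations.

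Apply Bernstein's inequality for fixed $\mathsf L$, then take a union bound over an $N^{-2}$-net of size $e^\Lambda$. With (E1), this gives
$$x_\alpha\cdot x_\beta/N=\mathbb E_{\hat\Gamma}[x_\alpha x_\beta]+O(\Lambda/\sqrt N).$$
Gaussian interpolation and (E1) bound the first two derivatives of these expectations in the covariance by $\Lambda$. Thus $E=\hat\Gamma-\Gamma$ satisfies
$$(I-\nabla\Psi)E=O(\Lambda/\sqrt N+\Lambda\|E\|_\infty^2),$$
where the quadratic term in each entry involves only earlier indices. Induction over the indices and (A2) give $\|E\|_\infty\le\Lambda/\sqrt N$. ∎

*Proof of Proposition 2.* Put $e_j=(W_r/\sigma_r)^jv$ and $m_0=\nu\,w\cdot z/N$. Repeat the preceding construction, first applying $W_r$ to $e_0,\dots,e_T$. With the coefficient matrix frozen, the single-unit covariances are
$$\mathrm{Cov}(e_0,u_r^t)=m_0\delta_{t1},\qquad \mathrm{Cov}(e_{j+1},u_r^t)=\sigma_r\,e_j\cdot x_r^t/N,\qquad\mathrm{Var}(e_{j+1})=|e_j|^2/N.$$
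The same uniform law of large numbers gives $|e_j|^2/N=1+O(\Lambda/\sqrt N)$ by induction. Combined with Gaussian integration by parts, it also gives
$$e_j\cdot x_r^t/N=\sum_sA_{ts}\,\mathrm{Cov}(e_j,u_r^s)+O(\Lambda/\sqrt N).$$
By (4), the solution is $m_0\sigma_r^j(A^{j+1})_{t1}+O(\Lambda/\sqrt N)$.

The sums $p_t=\sum_j\sigma_r^j(A^{j+1})_{t1}$ are positive for $t\ge2$ and satisfy $p_t\ge\sigma_r\sum_sA_{ts}p_s$. If $\lambda<\rho$, some finite partial sum of $\sigma_r\sum_ja_j\lambda^{-j}$ exceeds one. Induction then gives $p_t\ge c_0\lambda^t$.

Finally, the mean responses of $x_r^{T+1}$ and $h^T$ agree, except for the factor $\mathbb E_\pi\sigma(u_q^{T+1})\in[c_0,1]$ in the GRU. Take $P_T$ to be $p_{T+1}$ divided by that factor. ∎

### A.3 Proof of Theorem 1

*Upper bounds.* Given the weights the state is Markov, so $M(T)$ is nonincreasing. Proposition 3 therefore gives $M(T)\le N^{\max(1-\tau/\xi,0)+o(1)}$ for every $\tau$. The log-Sobolev inequality gives
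$$I(Z;s^T|W)\le\nu^2M(T)/(2\eta_r^2).$$

For (ii), join $z$ to $z'$ along a great circle. At each point, $U\dot z$ is independent of $(Z,W,s^T)$ and has independent entries of variance $\nu^2|\dot z|^2/N$. Integrating the mean absolute score along the arc gives
$$\mathbb E\,d_{\rm TV}\le C\,|z-z'|\sqrt{M(T)/N}.$$
This tends to zero when $a<1$ and $\tau>a\xi$.

*Lower bounds.* For (ii), take $w$ proportional to $z-z'$ in Proposition 2. The signal is $\pm\frac\nu2N^{(a-1)/2}P_T$, which dominates the error when $\tau<a\xi$.

For (i), take $w=z$, so that $v=Z/\nu$. For fixed $j$, Bai and Yin (1986) prove that $\limsup_N\|(W_r/\sigma_r)^j\|_{\rm op}\le j+1$ almost surely. By submultiplicativity, for every $\varepsilon>0$,
$$\Big\|\sum_{j\le T}(W_r/\sigma_r)^j\Big\|_{\rm op}\le N^\varepsilon$$
with probability tending to one.

Consider the event that this bound holds and the statistic of Proposition 2 exceeds $\nu P_T/2$. For $\tau<\xi$ its probability tends to one. If $Z$ is replaced by an independent copy, the statistic is conditionally centered Gaussian, with variance at most $\Lambda N^{2\varepsilon-1}$ under the norm bound. The event then has probability at most $\exp(-N^{1-2\varepsilon}P_T^2/\Lambda)$. Data processing gives $I(Z;s^T|W)\ge N^{1-2\varepsilon-o(1)}\rho^{2T}$. ∎

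## B Auxiliary lemmas and the proof of Proposition 3

Fix $\tau<\xi$ and $\lambda\in(\rho,1)$. Put $\delta=(1-\tau/\xi)/4$, so that
$$\lambda^T\ge N^{-1/2+2\delta}. \tag{5}$$
All indices now have $t_\alpha\le T$. For an array of vectors $n=(n_\alpha)$ and a single-unit path $u$, define
$$\|n\|_\lambda^2=\sum_\alpha\lambda^{-2(T-t_\alpha)}|n_\alpha|^2,\qquad V_k(u,n)=\frac{\sigma_k}{\eta_k}\sum_tx_{(t,k)}(u)\,n_{(t,k)}.$$

**Lemma 6.** *Let $P,Q$ be probability laws and $\mathcal G$ a $\sigma$-field.*

*(a) Suppose that $dP/dQ=1+O(\epsilon)$ and $|X|\le\Lambda$ outside an event negligible for both laws, where $N^{-1}\le\epsilon=o(1)$. Suppose also that $X$ has polynomially bounded second moments. Then $|\mathbb E_P[X|\mathcal G]-\mathbb E_Q[X|\mathcal G]|\le\Lambda\epsilon$ outside a negligible event.*

*(b) Suppose that $d_{\rm TV}(P,Q)\le\vartheta$, and $\|X\|_q\le L$ under both laws for some $q>2$. Then the two values of $\mathbb E[\mathbb E[X|\mathcal G]^2]$ differ by at most $CL^2\vartheta^{c_0}$, with $c_0=c_0(q)$.*

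*Proof.* Part (a) is Bayes' formula, with Markov's inequality applied to the conditional contribution of the exceptional event. For (b), truncate $X$ at $L\vartheta^{-1/4}$. This changes $X$ by at most $L\vartheta^{(q-2)/8}$ in $L^2$. Then use
$$\mathbb E[\mathbb E[X|\mathcal G]^2]=\sup_\phi\mathbb E(2X\phi-\phi^2),$$
where $\phi$ ranges over $\mathcal G$-measurable functions bounded by the truncation level. ∎

### B.1 Side information

We give the observer extra data from virtual units that listen to the network without influencing it. Put
$$H(u)=1+\sum_{\alpha<\beta}\gamma^{-2(t_\beta-t_\alpha)}(\partial_\alpha x_\beta)^2,\qquad\tilde\pi=H\pi/\pi(H).$$
By (E1) and (E2), $\pi(H)\le\Lambda$ and $H\le N^C$.

A *probe* of two arrays $(\hat x,\hat\zeta)$ consists of a sample $(Z,u)\sim\tilde\pi$ and the following conditionally independent vectors.

* $y_k$ is a standard Gaussian vector conditioned on
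 $$u_k^t=\mu_k+\sigma_k\,\hat x_{(t,k)}\cdot y_k+\eta_k\zeta^\circ_{(t,k)}\qquad(2\le t\le T), \tag{6}$$
 where $\zeta^\circ$ is standard Gaussian before the conditioning.
* $y'_\alpha\sim\mathcal N(\hat x_\alpha,I)$.
* $g_k,g_k'\sim\mathcal N(V_k(u,\hat\zeta),I)$.

Let $P$ be the law of the network together with $\ell\le N^\delta$ independent probes of $(\hat x,\hat\zeta)=(x,\zeta)/\sqrt N$. The observation $\mathcal O$ consists of the matrices $G_k$, the input $Z$, the probes, and
$$Y=\big(c^T,(u_k^T)_{k\ne r}\big).$$
Note that $Y$ determines $s^T$. Put $\bar m=\mathbb E_P[\hat x|\mathcal O]$ and $\bar n=\mathbb E_P[\hat\zeta|\mathcal O]$.

Relative to $\tilde\pi$ and standard Gaussian vectors, the log density of a probe is, up to a constant of order $T$,
$$\sum_k\Big[-\tfrac12|\zeta_k^\circ|^2-\log\varphi_k(u_k)+(g_k+g_k')\cdot V_k-|V_k|^2\Big]+\sum_\alpha\Big[y_\alpha'\cdot\hat x_\alpha-\tfrac12|\hat x_\alpha|^2\Big]. \tag{7}$$
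Here $\zeta^\circ$ is determined by (6), and $\varphi_k$ is the Gaussian density of the right side of (6) given $\hat x$.

**Lemma 7.** *Outside a negligible event, $|\bar n|^2\le C\log\log N$.*

*Proof.* The terms at time $T$ contribute $O(1)$. Let $\zeta'$ be the noise before time $T$.

Outside a negligible event, $|u^T|^2\le CN$ by Lemma 5, $Y$ lies in a cube of side $\Lambda$, and (7) is at most $\Lambda$ for each probe. Given $(G,Z,\zeta')$, the density of $Y$ is at most
$$C^N\prod_i\big(\iota_i^T\tanh'u_{r,i}^T\big)^{-1}\le e^{CN}$$
on this good event. Restricted to it, the conditional law of $Y$ and the probes is therefore at most $e^{LN}$ times a fixed probability measure, with $L=C\log\log N$.

For any $\mathcal O$-measurable unit vector $v$, the good event thus meets $\{v\cdot\zeta'>2\sqrt{LN}\}$ with probability at most $e^{LN}e^{-2LN}$. Take $v$ parallel to $\mathbb E[\zeta'|\mathcal O]$ and condition on $\mathcal O$. ∎

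### B.2 A real unit is almost a probe

Single out unit 1. Write $(Z,u)$ for its variables. Write $y_k$ and $g_k$ for the first row and column of $G_k$, without the diagonal entry.

Let $\mathcal R$ consist of all other matrix entries and $(Z_i,u_i)_{i\ge2}$. For $i\ge2$, it determines $x_{i\alpha}$ and
$$\tilde\zeta_{i\alpha}=\zeta_{i\alpha}+(W_k)_{i1}x_{1\alpha}/\eta_k.$$
Let $\hat x^-,\hat\zeta^-$ be these two arrays divided by $\sqrt N$, with first coordinate zero.

Call $\mathcal R$ *good* if three conditions hold: all $|(G_k)_{11}|\le\Lambda$; the Gram matrix of $\hat x^-$ is within $\Lambda/\sqrt N$ of $\mathbb E_\pi xx^\top$; and that of $\hat\zeta^-$ is within $\Lambda/\sqrt N$ of $I$. By Lemma 5, failure is negligible.

Define the *cavity law* $Q$ in three steps.

1. Sample $\mathcal R$ conditioned to be good.
2. Sample $\ell$ probes of $(\hat x^-,\hat\zeta^-)$.
3. Generate unit 1 as one further probe, using $\pi$ in place of $\tilde\pi$. Its vectors $y',g'$ are auxiliary, and we drop the first coordinates of its vectors.

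**Lemma 8.** *On the non-auxiliary variables, $dP/dQ=1+O(\Lambda N^{\delta-1/2})$ outside an event negligible for both laws.*

*Proof.* Given the weights and $Z$, the density of all pre-activations is a product of Gaussian noise densities. Collect the factors that involve unit 1.

Its own factors are those of (6), with $\zeta^\circ$ shifted by the self-coupling, which is $O(\Lambda/\sqrt N)$. Up to a function of $\mathcal R$, the other units contribute
$$\prod_k\exp\Big(g_k\cdot V_k(u,\hat\zeta^-)-\frac{|g_k|^2}{N}\,\frac{\sigma_k^2}{2\eta_k^2}\sum_tx_{(t,k)}(u)^2\Big).$$
For good $\mathcal R$ and typical $|g_k|$, the subtracted term equals $\frac12|V_k|^2+O(\Lambda/\sqrt N)$. Replacing the marginal law of $u$ in (6) by its mean field law also changes the log density by $O(\Lambda/\sqrt N)$, provided $|u|\le\Lambda$.

For the probes, $|\hat x-\hat x^-|+|\hat\zeta-\hat\zeta^-|\le\Lambda/\sqrt N$. Given the network and a typical probe path, the probe's vectors are Gaussian with mean of norm at most $\Lambda$ and covariance at most $I$. So (7) changes by $O(\Lambda/\sqrt N)$ per probe.

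All these estimates fail only on events negligible under both laws. The normalizing constant given $\mathcal R$ therefore obeys the same estimate, outside a negligible set of $\mathcal R$. ∎

From now on expectations are under $Q$ unless marked. Let $\mathcal O^-$ be $\mathcal O$ without unit 1's data $o=(Z,Y,y,g)$. Put
$$m=\mathbb E[\hat x^-|\mathcal O^-],\qquad n=\mathbb E[\hat\zeta^-|\mathcal O^-],\qquad\Omega=1+\|n\|_\lambda^2.$$
Let $m^+,n^+$ be the conditional means given $\mathcal O^-$ and unit 1's entire probe. Put
$$\Delta=|m^+-m|^2+|n^+-n|^2.$$

Our aim is to bound $\mathbb E\Omega$. Call a random variable $X$ *small* if $\mathbb E|X|\le N^{-c_0}\mathbb E\Omega$ for some fixed $c_0>0$. Smallness survives multiplication by $\Lambda$. By Hölder's inequality, if $\Omega X$ is small then so is $\Omega|X|^b$ for fixed $0<b\le1$.

**Lemma 9.** *For a suitable $\ell\le N^\delta$, the variable $H(u)\big(\|n^+-n\|_\lambda^2+\Omega\Delta\big)$ is small.*

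*Proof.* As the number $\ell$ of probes grows, $(m_\ell,n_\ell)$ is a martingale bounded by $\Lambda$. Hence $\Omega_\ell$ is a submartingale, with $1\le\Omega_\ell\le N^2$. Split $[0,N^\delta]$ into $C\log N$ equal intervals. On one of them, with right endpoint $\ell_1$, the mean $\mathbb E\Omega_\ell$ at most doubles.

Summing over this interval, orthogonality of increments gives
$$\sum_\ell\mathbb E\|n_{\ell+1}-n_\ell\|_\lambda^2\le\mathbb E\Omega_{\ell_1}.$$
Let $D_\ell$ be the conditional variance of the next increment of $(m_\ell,n_\ell)$. The conditional mean of every tail sum of the $D_\ell$ is at most $\Lambda$. Expanding powers gives $\mathbb E(\sum D_\ell)^j\le j!\Lambda^j$. Thus $\sum D_\ell\le\Lambda$ outside a negligible event, with a larger $\Lambda$, and
$$\sum_\ell\mathbb E[\Omega_\ell D_\ell]\le\mathbb E\Big[\Omega_{\ell_1}\sum_\ell D_\ell\Big]\le\Lambda\,\mathbb E\Omega_{\ell_1}.$$
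For some $\ell$, both summands are therefore at most $\Lambda N^{-\delta}\mathbb E\Omega_\ell$.

Finally, weighting unit 1 by $H/\pi(H)$ turns it into probe number $\ell+1$, without changing any posterior given its path. ∎

Fix this $\ell$. Jensen's inequality compares conditioning on $\mathcal O$ with conditioning on the whole probe. Together with Lemmas 6(a), 8 and 9 and with (5), it shows that
$$\|\bar n-n\|_\lambda^2\quad\text{and}\quad\Omega\big(|\bar m-m|^2+|\bar n-n|^2\big)\quad\text{are small.} \tag{8}$$
By Lemma 6(a) and conditioning on $\mathcal O^-$, Lemma 7 also holds for $n$.

### B.3 The cavity equations

Write $R_{\alpha\beta}=m_\alpha\cdot m_\beta$, with blocks $R_k$. Call $(m,n)$ *admissible* if $|m|,|n|\le\Lambda$, $m$ vanishes at time 1, and
$$\sigma_k^2R_k\preceq\Gamma_k-\tfrac12\eta_k^2I.$$
The cavity means are admissible by Jensen's inequality. So is $(\bar m,\bar n)$ outside a negligible event, which we discard.

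For an admissible pair, the *scalar model* $S_{m,n}$ is defined as follows. The pair $(Z,u)$ has law $\pi$. The standard Gaussian vectors $y_k$ are jointly Gaussian with it, with $\mathrm{Cov}(u_k^t,y_k)=\sigma_km_{(t,k)}$ and all other cross-covariances zero. Finally, $g_k$ equals $V_k(u,n)$ plus independent standard noise.

The covariance of $y$ given $u$ is at least $(1-\theta)I$ by (3). The formula for Gaussian relative entropy therefore gives
$$d_{\rm TV}(S_{m,n},S_{m',n'})\le\Lambda(|m-m'|+|n-n'|). \tag{9}$$

**Lemma 10.** *Let $\vartheta$ be the total variation distance between $S_{m,n}$ and the law of $(Z,u,y,g)$ given $\mathcal O^-$. Then $\Omega\vartheta$ is small.*

*Proof.* Work conditionally on $\mathcal O^-$, and put $D=\mathbb E[\Delta|\mathcal O^-]+1/N$. We show that $\vartheta\le\Lambda D^{1/4}$.

Let $\Sigma$ be the covariance of $\hat x^-_\alpha$, given either $\mathcal O^-$ or $(\mathcal O^-,u,y)$. Observing $y_\alpha'$ changes its conditional mean, in mean square, by at least the amount achieved by the best linear predictor. That amount is $\mathrm{tr}\,\Sigma(I+\Sigma)^{-1}\Sigma$. Since $\|\Sigma\|_{\rm op}\le\Lambda$,
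$$\mathbb E\|\Sigma\|_F^2\le\Lambda D. \tag{10}$$

*The row.* We may generate $u$ forward from independent $y,\zeta^\circ$ by (6). This changes the law and the posterior moments by $O(\Lambda/\sqrt N)$, as in Lemmas 6(a) and 8.

Put $e=\hat x^--m$ and, for $t\ge2$,
$$v_\alpha=u_\alpha-\mu_k-\sigma_km_\alpha\cdot y_k=\sigma_ke_\alpha\cdot y_k+\eta_k\zeta_\alpha^\circ.$$
Given $\mathcal R$, the vector $v$ is Gaussian. Its covariance has blocks $\Gamma_k-\sigma_k^2R_k$, up to $O(\Lambda/\sqrt N)$ and terms $m_\alpha\cdot e_\beta$. By (10), these terms have mean square at most $\Lambda D^{1/2}$. So the law of $v$ is within $\Lambda D^{1/4}$ of its law in the scalar model.

In that model $v$ is independent of $y$. Here the log-Sobolev and Cauchy–Schwarz inequalities give
$$I(y;v)\le\Lambda\sum_\alpha\mathbb E\big|\mathbb E[e_\alpha\zeta_\alpha^\circ\mid u,y]\big|^2\le\Lambda\sum_\alpha\Big(\mathbb E\big\|\mathbb E[e_\alpha e_\alpha^\top\mid u,y]\big\|_{\rm op}^2\Big)^{1/2}\le\Lambda D^{1/2}.$$
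The last step uses (10) and $\mathbb E|\mathbb E[e\mid u,y]|^2\le\Lambda D$. Pinsker's inequality now gives the claim for $(Z,u,y)$.

*The column.* Given $(Z,u,y)$, the log density of $g$ relative to $\mathcal N(V(u,n),I)$ has gradient $\mathbb E[V(u,n^+-n)\mid Z,u,y,g]$. The mean relative entropy is thus at most $\Lambda D$. ∎

In the scalar model define
$$S_{\alpha\beta}=\mathbb E\big[\mathbb E[x_\alpha|o]\,\mathbb E[x_\beta|o]\big],\qquad B_\alpha=\Big\|\mathbb E\Big[\sum_{\beta>\alpha}\partial_\alpha x_\beta\,\psi^0_\beta\,\Big|\,o\Big]\Big\|_2,$$
where, for $\beta=(t,k)$,
$$\psi^0_\beta=\frac{\sigma_k}{\eta_k}\,n_\beta\cdot\big(g_k-V_k(u,n)\big).$$
Put $r_\alpha=|n_\alpha|/\eta_\alpha$.

Call a function of admissible $(m,n)$ *regular* if it depends only on their Gram matrices, is bounded by $\Lambda$, and is Hölder continuous with constant $\Lambda$ and a fixed exponent. By (9), Lemma 6(b) and polarization, each $S_{\alpha\beta}$ is regular.

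**Lemma 11.** *The variable $\Omega\|R-S\|_F^2$ is small. Moreover, for regular functions $F_\alpha\ge0$,*
$$\mathbb E\sum_\alpha\lambda^{-2(T-t_\alpha)}F_\alpha\Big[r_\alpha^2-\big(B_\alpha+C\gamma^{T-t_\alpha}\big)^2\Big]\le N^{-c_0}\,\mathbb E\Omega. \tag{11}$$

*Proof.* The terms of (11) at time $T$ are nonpositive for large $C$. Let $t_\alpha<T$, and fix $q\in(2,p)$.

*Step 1: backpropagation.* Given $\mathcal R$, the derivative in $u_\alpha$ of the log density of $(Z,u,y,g)$ is
$$-\frac{\zeta_{1\alpha}}{\eta_\alpha}+\sum_{\beta>\alpha}\partial_\alpha x_\beta\,\psi_\beta,\qquad\psi_\beta=\frac{\sigma_k}{\eta_k}\,\hat\zeta^-_\beta\cdot\big(g_k-V_k(u,\hat\zeta^-)\big).$$
This holds up to an error $O(\Lambda/\sqrt N)$ in every fixed moment, which comes from the self-coupling and the use of $\pi$.

Put $w=\cosh^2(u_r^T)/\iota^T$. The vector field $\partial_\alpha-(\partial_\alpha c^T)\,w\,\partial_{(T,r)}$ leaves $\mathcal O$ unchanged. Integration by parts along it gives, up to an error of the same size,
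$$\frac{\mathbb E[\zeta_{1\alpha}|\mathcal O]}{\eta_\alpha}=\mathbb E\Big[\sum_{\beta>\alpha}\partial_\alpha x_\beta\,\psi_\beta+\partial_\alpha c^T\Big(\frac{w\,\zeta_{1,(T,r)}}{\eta_r}-\partial_{(T,r)}w\Big)\,\Big|\,\mathcal O\Big]. \tag{12}$$
The last parenthesis has bounded moments given $\mathcal O^-$. By (E2), the last term has conditional $L^q$ norm at most $C\gamma^{T-t_\alpha}$.

*Step 2: replacing $\psi$ by $\psi^0$.* Let $\mathcal G$ be generated by $\mathcal O$ and $u$. Given all other variables, $g_k'$ has mean $V_k(u,\hat\zeta^-)$. Hence
$$\mathbb E[\psi_\beta-\psi_\beta^0\mid\mathcal G]=\frac{\sigma_k}{\eta_k}\,\mathbb E\big[(n_\beta^+-n_\beta)\cdot(g_k-g_k')-n_\beta\cdot V_k(u,n^+-n)\,\big|\,\mathcal G\big].$$
The mean $n^+$ depends on $(g,g')$ only through $g+g'$. The difference $g-g'\sim\mathcal N(0,2I)$ is independent of that sum and of all the remaining variables. Therefore
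$$\mathbb E\Big[\mathbb E\big[\partial_\alpha x_\beta(\psi_\beta-\psi_\beta^0)\,\big|\,\mathcal O\big]^2\Big]\le\Lambda\gamma^{2(t_\beta-t_\alpha)}\,\mathbb E\Big[H\big(|n_\beta^+-n_\beta|^2+|n_\beta|^2\Delta\big)\Big].$$

Replace $\psi$ by $\psi^0$ on the right of (12), and $Q$ by $P$ on the left. The square of the total error, multiplied by $\lambda^{-2(T-t_\alpha)}$, is small. This follows from Lemmas 6(a), 8 and 9, together with (5) and $\gamma<\lambda$.

The new integrand in (12) has conditional $L^q$ norm at most $\Lambda\lambda^{T-t_\alpha}\sqrt\Omega$ given $\mathcal O^-$. The same bound holds for its first term in the scalar model.

*Step 3: exchangeability.* The units are exchangeable under $P$, so
$$\mathbb E_P\big[F_\alpha(\bar m,\bar n)|\bar n_\alpha|^2\big]=\mathbb E_P\big[F_\alpha(\bar m,\bar n)\,\mathbb E_P[\zeta_{1\alpha}|\mathcal O]^2\big].$$
Multiply by $\lambda^{-2(T-t_\alpha)}$, pass to $Q$, and insert Step 2. Then replace $(\bar m,\bar n)$ by $(m,n)$. The errors are small by (8), Cauchy–Schwarz, and conditional Hölder with the preceding $L^q$ bound.

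Now condition on $\mathcal O^-$. By Lemmas 6(b) and 10, the first term of (12) can be evaluated in the scalar model at a small cost. The triangle inequality gives (11).

For the first claim, use exchangeability for $\bar m_\alpha\cdot\bar m_\beta$, with the test function $\Omega(R-S)_{\alpha\beta}$ evaluated at $(\bar m,\bar n)$. Since $|x|\le\Lambda$, the same replacements give
$$\mathbb E\big[\Omega(R-S)_{\alpha\beta}R_{\alpha\beta}\big]=\mathbb E\big[\Omega(R-S)_{\alpha\beta}S_{\alpha\beta}\big]+O(N^{-c_0}\mathbb E\Omega).$$
Subtract and sum over $\alpha,\beta$. ∎

### B.4 The posterior is uninformative at most times

Put $\epsilon_N=(\log N)^{-1/4}$. In the scalar model, let $o'$ consist of $o$ and $V(u,n)+\epsilon_Ng''$, where $g''$ is fresh standard noise. Define
$$\kappa_{\alpha\beta}=\big\|\mathbb E[\partial_\alpha x_\beta|o']-\mathbb E_\pi\partial_\alpha x_\beta\big\|_2.$$
These functions are regular, for the same reason as $S$. Let
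$$\mathcal A=\big\{|n|^2\le C\log\log N,\ \ \|R-S\|_F\le1/T\big\}.$$
By Lemmas 7 and 11, $\Omega\mathbf 1_{\mathcal A^c}$ is small.

**Lemma 12.** *For fixed $J$, uniformly over admissible pairs in $\mathcal A$,*
$$\sum_{0\le t_\beta-t_\alpha\le J}\kappa_{\alpha\beta}^2=o(T).$$

*Proof.* Argue along an arbitrary sequence of such pairs. Let $u'$ be the path before time $T$. We first show that
$$I(u';o'\mid y)=o(T). \tag{13}$$

The variable $Z$ contributes $O(1)$. So does $Y$. Indeed, its variance is bounded, which bounds its differential entropy above. Given $(u',y,Z)$, the vector $u^T$ is Gaussian with covariance at least $c_0I$, and the log Jacobian $\log(\iota^T\tanh'u_r^T)$ has bounded mean. This bounds the conditional entropy of $Y$ below.

The two observations of $V$ contribute at most $\frac12(1+\epsilon_N^{-2})\mathbb E|V|^2$. By (A1), $\mathbb E|V|^2\le C|n|^2$. This proves (13).

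Next, let $\mathcal G$ be generated by linear functionals of $y$, and let $F=(F_t)$ be a vector from (E4). Then
$$I(u';o'\mid\mathcal G)=o(T)\quad\Longrightarrow\quad\mathbb E\big|\mathbb E[F|o']-\mathbb E[F|\mathcal G]\big|^2=o(T). \tag{14}$$
To see this, apply the transport inequality, conditionally on $\mathcal G$, to the approximation in (E4). Then let $L\to\infty$. The entries involving time $T$ contribute $O(1)$.

The squared canonical correlations of $u_r$ and $y_r$ are the eigenvalues of $\sigma_r^2\Gamma_r^{-1/2}R_r\Gamma_r^{-1/2}$. They are at most $\theta$ by (3). Suppose that all but $o(T)$ of them are at most a fixed $\varrho>0$.

Let $\mathcal G$ be generated by all of $y$ except those exceptional canonical components. Each omitted component carries at most $-\frac12\log(1-\theta)$ nats. So (13) and (14) apply.

Every linear combination of the $x_k^t$ is odd in $u_r$. Gebelein's inequality, applied conditionally on the other gates, therefore gives
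$$\mathrm{Cov}\big(\mathbb E[x_k|\mathcal G]\big)\preceq\varrho\,\mathbb E_\pi x_kx_k^\top.$$
By (14) and the definition of $\mathcal A$,
$$R_k\preceq\varrho\,\mathbb E_\pi x_kx_k^\top+E_k,\qquad E_k\succeq0,\quad\mathrm{tr}\,E_k=o(T). \tag{15}$$

Since $\sigma_r^2\mathbb E_\pi x_rx_r^\top\preceq\theta\Gamma_r$, all but $o(T)$ squared canonical correlations are in fact at most $\sqrt\theta\,\varrho$. Starting from $\varrho=1$ and iterating, we obtain (15) for every fixed $\varrho>0$.

Thus $\mathrm{tr}\,R=o(T)$, and $I(u;y)\le C\,\mathrm{tr}\,R=o(T)$. Now apply (14) with trivial $\mathcal G$ to the vectors of derivatives. ∎

### B.5 Proof of Proposition 3

In the scalar model, $g-V$ is standard Gaussian and independent of $u$. Write
$$g-V=(g-V-\epsilon_Ng'')+\epsilon_Ng''.$$
The first term is $o'$-measurable. Condition on $o'$ in the definition of $B_\alpha$, and use Hölder's inequality and (E2). This gives $B_\alpha\le\sum_{\beta>\alpha}d_{\alpha\beta}r_\beta$, where
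$$d_{\alpha\beta}=\min\Big\{C\gamma^{t_\beta-t_\alpha},\ \ \sigma_\beta\big|\mathbb E_\pi\partial_\alpha x_\beta\big|+C\big(\kappa_{\alpha\beta}^{1/3}+\epsilon_N\big)\Big\}.$$

We compare $d$ with a convolution kernel. Put $a_0=0$ and define
$$L^0_{rr}(j)=\sigma_ra_j,\qquad L^0_{rk}(j)=C\gamma^j\ \ (k\ne r),\qquad L^0_{kk'}(j)=0\ \ (k\ne r).$$
Obtain $L$ from $L^0$ by adding $\varepsilon_0$ to every entry for $j\le J$, and $C\gamma^j$ for $j>J$.

Since $\lambda>\rho$, we have $\sigma_r\sum_ja_j\lambda^{-j}<1$. Take $D_r=1$ and $D_k$ large for $k\ne r$. Then take $J$ large and $\varepsilon_0$ small. For some $c_1>0$, this gives
$$\Big\|\Big(\frac{D_k}{D_{k'}}\sum_jL_{kk'}(j)\lambda^{-j}\Big)_{k,k'}\Big\|_{\rm op}\le1-c_1. \tag{16}$$

For $\alpha=(t,k)$, let $\omega_\alpha\ge0$ be the least number such that $d_{\alpha\beta}\le e^{\omega_\alpha}L_{kk'}(s-t)$ for all $\beta=(s,k')>\alpha$. Only lags up to $J$ impose a constraint, so $\omega_\alpha$ is bounded and regular. By Lemma 12, (E3) and the definition of $a_j$, we have $\sum_\alpha\omega_\alpha=o(T)$ on $\mathcal A$.

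Fix $\varepsilon\in(0,1)$ and set
$$w_\alpha=D_k\,\lambda^{-(T-t)}\exp\Big(-\min\Big\{\varepsilon T,\ \sum_{\beta\ge\alpha}\omega_\beta\Big\}\Big).$$
On $\mathcal A$, for large $N$, the sums are below $\varepsilon T$. The ratio $w_\alpha/w_\beta$ then cancels the factor $e^{\omega_\alpha}$. Young's convolution inequality and (16) give
$$\sum_\alpha w_\alpha^2B_\alpha^2\le(1-c_1)^2\sum_\alpha w_\alpha^2r_\alpha^2\qquad\text{on }\mathcal A.$$
Off $\mathcal A$, the left side is at most $C\Omega$, so that contribution is small.

Apply (11) with $F_\alpha=\lambda^{2(T-t_\alpha)}w_\alpha^2$, whose regularity bounds do not depend on $\varepsilon$. Put $X=\mathbb E\sum_\alpha w_\alpha^2r_\alpha^2$. Since $\gamma<\lambda$, we obtain
$$X\le(1-c_1)X+C+N^{-c_0}\,\mathbb E\Omega,\qquad\mathbb E\Omega\le1+Ce^{2\varepsilon T}X.$$
For $\varepsilon<c_0/(4\tau)$, these inequalities imply $\mathbb E\Omega\le Ce^{2\varepsilon T}$.

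The observation $\mathcal O$ determines $(s^T,W,Z)$. Jensen's inequality and (8) now give
$$M(T)\le N\,\mathbb E_P|\bar n_{(1,r)}|^2\le CN\lambda^{2T}e^{2\varepsilon T}.$$
Let $\varepsilon\downarrow0$ and $\lambda\downarrow\rho$. ∎

## C Verification of the assumptions

*Proof of Proposition 4(i).* By oddness and induction, $\Gamma_r$ is diagonal. Its entries obey
$$v_{t+1}=F(v_t),\qquad F(v)=\eta_r^2+\sigma_r^2\,\mathbb E\tanh^2(\sqrt v\,g),\qquad g\sim\mathcal N(0,1).$$
The function $F$ is bounded and increasing. Since $u\tanh'u\le\tanh u$ for $u\ge0$, we have $vF'(v)\le F(v)-\eta_r^2$. Hence $v_t$ converges to a unique fixed point $v^*$, and $F'(v^*)<1$. This gives (A1).

The linearization of $\Psi$ maps entry $(t,s)$ only to entry $(t+1,s+1)$. On the diagonal the multiplier is $F'(v_t)$. Off the diagonal it is $b_tb_s$, where $b_t=\sigma_r\mathbb E\tanh'u^t$. Products of consecutive $b_t$ decay exponentially by (4). This gives (A2).

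Since $f=0$, any $\gamma\in(0,\rho)$ satisfies (A3) and (A4). ∎

*Proof of Proposition 4(ii).* Let $\mathcal C$ be the convex set of covariances satisfying
$$\sum_s|\Gamma_k(t,s)|\le2\eta_k^2+\nu^2\mathbf 1_{\{k=r\}}\quad\text{for all }t,k.$$
Put $f_0=\sigma(\mu_f)$. The function $\log\sigma$ is concave and 1-Lipschitz. Gaussian concentration therefore gives, on $\mathcal C$,
$$\|f^{s+1}\cdots f^t\|_6\le\gamma^{t-s},\qquad\gamma=f_0e^{6\eta_f^2}.$$
Take $\eta_f$ small enough that $\gamma\le\gamma_0:=(1+f_0)/2$. All constants below are uniform in such $\eta_f$.

The cell is bounded in $L^6$. Since $|\sigma'|,|\sigma''|\le\sigma$, first and second derivatives of $x_k^t$ retain the product of forget gates back to the earliest differentiated time $s$. Their $L^2$ norms are thus at most $C\gamma_0^{t-s}$. Gaussian interpolation now gives two estimates.

First, since $x$ has mean zero,
$$\sum_s|\mathbb E\,x_k^tx_k^s|\le\sum_{s,\alpha,\beta}|\mathrm{Cov}(u_\alpha,u_\beta)|\,\|\partial_\alpha x_k^t\|_2\,\|\partial_\beta x_k^s\|_2\le C.$$

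Second, the derivatives of $\mathbb E\,x_k^tx_k^s$ with respect to all covariance entries have absolute sum at most $C$. Entries involving a time before $\min(t,s)-L$ contribute an amount that tends to zero uniformly as $L\to\infty$.

For small $\sigma_0$, the map $\Psi$ therefore preserves $\mathcal C$ and has derivative of $\ell^\infty$ norm at most $1/2$. This proves (A2), (A3) and the boundedness in (A1).

The same contraction, on stationary two-sided covariances with $\nu=0$, has a fixed point $\Gamma^*$. By the second estimate,
$$d=\limsup_{\min(t,s)\to\infty}\ \max_k|\Gamma_k(t,s)-\Gamma_k^*(t,s)|$$
satisfies $d\le d/2$. Hence $d=0$, which completes (A1).

It remains to check (A4). The response defining $a_j$ is a product of $j-1$ forget gates and a factor in $(0,1]$. By the moment bounds above, that factor has mean at least $c_0$. As $\eta_f\to0$, the product of gates tends to $f_0^{j-1}$ in $L^1$. Hence $\liminf a_j\ge c_0f_0^{j-1}$ for each $j$.

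Choose $J$ with $\sigma_rc_0J>2$. Then choose $\lambda>f_0$ so close to $f_0$ that
$$\sigma_rc_0\sum_{j=1}^Jf_0^{j-1}\lambda^{-j}>1.$$
For all sufficiently small $\eta_f$, this gives $\rho\ge\lambda>\gamma$. The constants are locally uniform in the other hyperparameters, so the region obtained contains an open set. ∎
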